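# A Telescoping Proof of the SmartFL Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartFL defends federated learning against heterogeneous and malicious clients by choosing, in each round, the convex combination of client models with the smallest loss on server-held proxy data. Its main theorem, due to Xie et al., bounds the global error by a geometrically decaying term plus a constant, provided that each round has one honest client. The original proof passes from the proxy loss to the global loss in every round, in both gradient and value, to build a contraction. We show that no contraction is needed. The change of the proxy loss has the same constant upper bound in every round, so we add these bounds and look at the global loss only at the two ends of training. The proof holds for every run and every finite horizon, recovers the original constants, and gives a smaller additive error.

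## 1. Introduction

In federated learning (FL), a server repeatedly combines models that clients have trained on private data [2]. Plain averaging can fail when the clients' data differ or when some clients are malicious. SmartFL [1] addresses both problems by fitting the aggregation weights to a small proxy dataset. Its main guarantee, Property 1 of [1], is linear convergence up to an additive error under the Polyak–Łojasiewicz (PL) inequality, with as few as one honest client per round.

That guarantee involves two losses. The aggregation rule and the definition of honesty refer to the **proxy loss**, while the conclusion refers to the **global loss**. The proof in [1] reconciles them inside every round. It moves the honesty condition to the global gradient through a chain of four inequalities, and it moves the optimality of the aggregate to the global loss through a chain of three. Smoothness and the PL inequality then give a contraction, which is unrolled.

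*Must the global loss be followed through training at all?* It need not be. Smoothness alone turns honesty into a constant bound on the change of the proxy loss in one round. Summing gives an error bound that is affine in the number of rounds, and the geometric bound follows from it by Bernoulli's inequality.

This note makes two contributions.

- We prove the SmartFL convergence theorem in full by one telescoping sum. The proof never evaluates the global loss or its gradient at an intermediate iterate.
- The same lines give a sharper bound, in which the mismatch between the two losses is paid once and is not divided by the convergence rate.

## 2. Related Work

### 2.1 Robust Aggregation with Server Data

Zeno [3] and Zeno++ [4] test client updates on a server-side validation set. The honesty condition, the gradient bounds and the form of the estimate in [1] descend from Zeno++. From [1] we take the theorem and the observation that the aggregate is at least as good as the honest model in proxy loss.

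Several later methods use similar rules. MeritFed [5] optimizes weights over the simplex, and its PL bound divides the per-round aggregation error by the contraction rate, as in [1]. Kritharakis et al. [6] select clients by proxy loss and also convert to the global loss in each round.

Closest in technique is the analysis of AutoBant by Molodtsov et al. [7]. They assume smoothness of the server's loss and bound the average squared global gradient in terms of the initial gap of that loss. Measuring progress by the server's loss is therefore not our idea. The results in [5–7] have different hypotheses and conclusions from the SmartFL theorem, and we know of no proof of that theorem besides the original.

### 2.2 Convergence under the PL Inequality

The usual PL argument [8, 9] applies the inequality at every step to obtain a contraction. We use it only to cap the error by $V_1/(2\mu)$ at the first and last iterate. A remark in [1] notes this cap and sets it aside as loose.

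A gradient bound on the whole space conflicts with the global PL inequality, as discussed in [10]. Our proof does not exploit this conflict. We bound the gradient of each loss only at the iterates, which is a weaker hypothesis and can be satisfied (Appendix A.2).

## 3. Background

**Losses.** Let $f(w)=\mathcal L(w,\mathcal D)$ be the global loss and $g(w)=\mathcal L_s(w,\mathcal D_s)$ the proxy loss. Both are differentiable on $\mathbb R^d$, and $f$ has a minimizer $w^*$. The error of the global model $w^t$ is
$$e_t=f(w^t)-f(w^*).$$

**SmartFL.** In round $t$ the server sends $w^t$ to the sampled clients and receives one model from each. Malicious clients may return anything. With $K^t$ the convex hull of the received models, the server sets
$$w^{t+1}\in\operatorname*{arg\,min}_{w\in K^t} g(w). \tag{1}$$
As in the analysis of [1], this minimization is taken to be exact.

## 4. Telescoping the Proxy Loss

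### 4.1 Method

**Constant progress.** The honest model lies in $K^t$, so the server does at least as well as that client in $g$. This bounds $g(w^{t+1})-g(w^t)$ by a constant independent of $t$.

**One conversion.** The total changes of $f$ and $g$ differ by the change of $f-g$ between $w^0$ and $w^T$. The iterates in between play no part.

**Arithmetic implies geometric.** The error never exceeds a known cap $H$. Subtracting $\rho H$ per round is then at least as good as shrinking by the factor $1-\rho$ per round.

Table 1 sets the two proofs side by side.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Comparison of $\nabla f$ with $\nabla g$ | every round | once |
| Comparison of $f$ with $g$ | two points per round | two points in total |
| PL inequality | every round | two endpoints |
| Passage to $T$ rounds | contraction and geometric series | $T$ equal terms and Bernoulli's inequality |
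| Cost of the loss gap $\delta$ | $\delta/\rho$ | $\delta$ |

*Table 1. Ingredients of the two proofs. The convergence factor is $1-\rho$.*

### 4.2 Theoretical Analysis

**Property 1 (Convergence) [informal].** *If every round has an honest client, the error of SmartFL after $T$ rounds is at most $(1-\rho)^T$ times the initial error, plus a constant no larger than the one in [1].*

*Remark.* Nothing is assumed about the number of malicious clients or about how the data are split. Appendix A.1 gives the precise statement and the whole proof.

## 5. Conclusion and Discussions

The SmartFL convergence bound follows from summing a constant change of the loss that the server minimizes. Converting to the global loss once removes the contraction argument and improves the additive error. Appendix B describes the scope of the result.

# Supplementary Material

- Appendix A: proof and additional analysis (for Sec. 4.2).
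- Appendix B: scope of the result (for Sec. 5).

## A. Proof and Additional Analysis

### A.1 Proof of Property 1

Fix a horizon $T\ge1$ and constants $L,\mu,\gamma,\eta,V_1,V_2>0$ and $\epsilon,\delta,V_3\ge0$.

**Definition 1 ($L$-smoothness).** The function $g$ is $L$-smooth if, for all $w$ and $\Delta$,
$$g(w+\Delta)\le g(w)+\langle\nabla g(w),\Delta\rangle+\tfrac L2\|\Delta\|^2.$$

**Definition 2 (PL inequality).** The function $f$ is $\mu$-PL if $f(w)-f(w^*)\le\|\nabla f(w)\|^2/(2\mu)$ for all $w$.

**Assumption 1 (One honest client).** For each $0\le t<T$, some received model $v^t=w^t+\Delta^t$ satisfies
$$\langle\nabla g(w^t),\Delta^t\rangle\le-\gamma\|\nabla g(w^t)\|^2+\epsilon,\qquad \|\Delta^t\|\le\eta\|\nabla g(w^t)\|.$$

*Remark.* The first inequality is Assumption 1 of [1]. The second is the meaning given to $\eta$ inside the proof in [1].

**Assumption 2 (Loss gap).** For each $0\le t<T$, we have $|f-g|\le\delta/2$ on $K^t$.

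**Assumption 3 (Gradient bounds).**

- $\|\nabla f(w^t)\|^2\le V_1$ for $t\in\{0,T\}$.
- $V_2\le\|\nabla g(w^t)\|^2\le V_1$ for $0\le t<T$.
- $\|\nabla f-\nabla g\|^2\le V_3$ on the segment from $w^0$ to $v^0$.

*Remark.* These are the bounds of [1], restricted to the points where we use them.

**Property 1 (Convergence).** *Let Assumptions 1–3 hold, let $g$ be $L$-smooth, and let $f$ be $\mu$-PL. Suppose that $\eta\le1$ and $\rho:=2\mu\gamma V_2/V_1\le1$. Then every run satisfies*
$$e_T\le(1-\rho)^Te_0+\frac{\epsilon+\frac L2\eta^2V_1}{\rho}+\delta+\eta\sqrt{V_1V_3}. \tag{2}$$
*In particular, the bound of [1] holds:*
$$\mathbb E[e_T]\le\Big(1-2\mu\gamma\frac{V_2}{V_1}\Big)^T\mathbb E[e_0]+\frac{V_1}{2\mu\gamma V_2}\Big[\eta\Big(\frac12V_3+\frac{L+1}2V_1\Big)+\epsilon+\delta\Big]. \tag{3}$$

*Remark.* In [1], both losses are smooth and PL, $\eta<\min(1,1/L)$, and the last line of the proof requires $0<\rho<1$. Those conditions imply ours.

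*Proof.* Put
$$H=\frac{V_1}{2\mu},\qquad F=\frac{\epsilon+\frac L2\eta^2V_1}{\rho},\qquad c=\delta+\eta\sqrt{V_1V_3},$$
so that $\gamma V_2=\rho H$.

**Constant progress.** Since $v^t\in K^t$, rule (1), smoothness and Assumptions 1 and 3 give
$$g(w^{t+1})-g(w^t)\le g(v^t)-g(w^t)\le-\gamma V_2+\epsilon+\tfrac L2\eta^2V_1=-\rho(H-F). \tag{4}$$

**One conversion.** From $w^0$ to $v^0$, the function $f-g$ changes by at most $\sqrt{V_3}\,\|\Delta^0\|\le\eta\sqrt{V_1V_3}$, by the mean value theorem. From $v^0\in K^0$ to $w^T\in K^{T-1}$, it changes by at most $\delta$, by Assumption 2. Summing (4) therefore yields
$$e_T\le e_0-T\rho(H-F)+c. \tag{5}$$

**Arithmetic implies geometric.** The PL inequality gives $e_0,e_T\le H$. If $H\le F$, then $e_T\le F$ and (2) holds. Otherwise let $q=(1-\rho)^T\in[0,1]$. Bernoulli's inequality gives $T\rho\ge1-q$, so (5) and $e_0\le H$ imply
$$e_T\le e_0-(1-q)(H-F)+c\le qe_0+F+c,$$
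which is (2).

For (3), use $\eta^2\le\eta$, $\sqrt{V_1V_3}\le(V_1+V_3)/2$ and $1\le1/\rho$ in (2), and take expectations. ∎

### A.2 Additional Analysis

The proof above does not depend on this subsection.

**The hypotheses can be met, and the gain can be large.** Take $f=g=w^2/2$ on $\mathbb R$, with $L=\mu=1$ and $w^0=1$. Let a single client return $(1-\eta)w^t$, where $0<\eta<1$. The assumptions hold with $\gamma=\eta$, $\epsilon=\delta=V_3=0$, $V_1=1$ and $V_2=1/2$, for every $T$ with $(1-\eta)^{2(T-1)}\ge1/2$. Here $\rho=\eta$. The additive error is $1$ in (3) and $\eta/2$ in (2).

**The restriction on $\rho$ cannot be deleted.** Keep the same losses, starting point and $V_1,V_2,V_3$, but let the client return $w^t$ unchanged. Assumptions 1–3 hold with $\gamma=\epsilon=4$ and any $\eta,\delta\in(0,1)$, and now $\rho=4$. For $T=1$, the right side of (3) is $-\frac12+\frac{\eta+\delta}4<0$, whereas $e_1=\frac12$.

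**If the gradient gap is known only at the iterates.** The bound $V_3$ is stated in [1] for a general point $w$. It suffices to have it at $w^0$ if $f$ is also $L$-smooth, as [1] assumes. In that case smoothness of $f$ and the Cauchy–Schwarz inequality give
$$f(v^0)-f(w^0)\le-\rho(H-F)+\eta\sqrt{V_1V_3}.$$
Assumption 2, the inequality $g(w^1)\le g(v^0)$, and (4) for $1\le t<T$ give
$$f(w^T)-f(v^0)\le-(T-1)\rho(H-F)+\delta.$$
The sum of these two bounds is again (5).

## B. Discussions

Inequality (5) shows that the theorem is informative only over finite horizons. If its hypotheses hold with the same constants for every $T$, then $e_T\ge0$ forces $F\ge H$, and both (2) and (3) already follow from the cap $e_T\le H$. This is why we impose the hypotheses only up to round $T$.

The proof uses two features of the aggregation rule: $w^{t+1}\in K^t$ and $g(w^{t+1})\le g(v^t)$. It therefore covers any inexact solver whose output lies in the hull and is no worse in proxy loss than the best received model. The single-round generalization bound in [1] (Property 2 there) is a separate statement and is not treated here.
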